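# Infinite Action Contextual Bandits with Convex Losses and Blind Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CappedIGW algorithm for infinite action contextual bandits is blind: it draws actions from a base measure and sees only their predicted losses. Its regret against $\tau$-smooth policies is $O(\sqrt{\tau TR})$, where $R$ is the regret of the regression oracle. We ask whether a blind learner can profit from convexity of the losses, and determine the answer up to constant factors. For a log-concave base measure in any dimension, the optimal blind regret is of order $\min\{T,(T^2R\ln^2(e+\tau^{3/2}R/T))^{1/3}\}$ up to horizon $\tau^{3/2}R$, and of order $\tau^{1/4}\sqrt{TR}$ afterwards. Learning therefore begins after $R\ln^2\tau$ rounds, whereas the general guarantee needs $R\tau$. Our algorithm adds one short rejection loop to CappedIGW. Without that loop, CappedIGW is polynomially suboptimal under every tuning.

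## 1 Introduction

Exploiting geometry usually requires looking at it. Algorithms for convex bandits interpolate between actions, estimate covariances and reshape level sets. The algorithm CappedIGW of Rucker, Zhu and Mineiro (2023) does none of these things. It asks a sampler for candidates, asks a regressor to score them, and plays one. We call such a learner *blind*. Blindness is what makes its oracle cost independent of the action set.

The apparent price is a factor $\sqrt\tau$ in the regret against the best $1/\tau$ fraction of actions. Scoring a million candidates may be cheap, but the guarantee then says nothing until a million real interactions have passed. For arbitrary losses this is essentially unavoidable, because the problem contains a $\tau$-armed bandit. But suppose that the losses are convex in coordinates which the learner never sees. Does that help, and by how much?

The answer is the following rate, in which $R$ is the regret of the regression oracle:

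$$
\mathsf{Rate}(T,R,\tau):=\begin{cases}\min\Big\{T,\ \big(T^2R\,\ln^2(e+\tau^{3/2}R/T)\big)^{1/3}\Big\}, & T\le\tau^{3/2}R,\\[4pt] \tau^{1/4}\sqrt{TR}, & T>\tau^{3/2}R.\end{cases}
$$

At short horizons the dependence on $\tau$ improves exponentially. At long horizons its exponent is halved. The dimension does not appear.

**Contributions.**

1. In Section 3.2 we give TemperedIGW, a blind algorithm with regret $O(\mathsf{Rate})$ for convex losses and a log-concave base measure. It needs no Lipschitz, curvature or parametric assumption. The main tool is a dimension-free comparison of two convex functions that nearly agree under a capped softmax distribution.
2. In Section 3.3 we show that it makes $O(\tau\ln(2T))$ expected oracle calls per round, uses no argmin oracle, and keeps the data exhaust reusable.
3. In Section 4 we show that every blind learner, however much it computes, can be forced to incur regret $\Omega(\mathsf{Rate})$ with the standard exponential weights oracle. We also show that CappedIGW and its predecessor SmoothIGW (Zhu and Mineiro, 2022) can be forced to incur $\Omega(\min\{T,\tau^{1/3}\sqrt{TR}\})$.

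## 2 Problem Setting

The setting is that of Rucker et al. (2023), with Assumption 3 added.

**Notation.** The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $u\asymp v$ for $cv\le u\le Cv$, and $u_+=\max(u,0)$.

### 2.1 Contextual Bandits: Reduction to regression

In round $t\le T$ the learner sees a context $x_t$, possibly chosen adaptively. It plays $a_t\in\mathcal A$ and observes $\ell_t(a_t)\in[0,1]$.

**Assumption 1 (Realizability).** Given $x_t$ and the past, $\ell_t(a)$ has mean $f^\star(x_t,a)$, where $f^\star$ belongs to a class $\mathcal F$.

### 2.2 Smoothed Regret

Fix a base probability measure $\mu$ on $\mathcal A$ and a level $\tau\ge1$. Let $\mathcal Q_\tau$ be the set of probability measures with $\mu$-density at most $\tau$. Define

$$
\mathsf{Smooth}_\tau(x)=\inf_{Q\in\mathcal Q_\tau}\mathbb E_{a\sim Q}f^\star(x,a),\qquad
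\mathbf{Reg}_\tau(T)=\mathbb E\sum_{t=1}^T\big(f^\star(x_t,a_t)-\mathsf{Smooth}_\tau(x_t)\big).
$$

### 2.3 Computational Oracles

**The regression oracle.** The oracle supplies a $[0,1]$-valued predictor $\hat f_t$ and is then updated with $(x_t,a_t,\ell_t(a_t))$.

**Assumption 2.** For some $R\ge1$, we have $\mathbb E\sum_t\big(\hat f_t(x_t,a_t)-f^\star(x_t,a_t)\big)^2\le R$.

Under Assumption 1, the left side is the oracle's expected square-loss regret against $f^\star$.

**Assumption 3 (Convexity).** The set $\mathcal A\subseteq\mathbb R^d$ is convex, $\mu$ has a log-concave density, and all functions $f^\star(x,\cdot)$ and $\hat f_t(x,\cdot)$ are convex.

For a finite class of convex losses, the *exponential weights oracle* meets these requirements. It predicts the average of $\mathcal F$ under weights $\exp(-\frac12\times\text{cumulative square loss})$. Its predictions are convex, and its regret is at most $2\ln|\mathcal F|$ by exp-concavity (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

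**The sampling oracle and blind learners.** The sampling oracle returns independent draws from $\mu$. A learner is *blind* if it holds these draws only as opaque handles. In round $t$ it may request new handles and query $\hat f_t(x_t,\cdot)$ on any handle, old or new. It then plays one of its handles and observes the loss. We put no limit on its memory or on its finite number of calls.

Sampling, scoring and updating are exactly the oracle operations allowed by Rucker et al. A blind learner does not need to know the coordinates in which Assumption 3 holds.

## 3 Algorithms

### 3.1 Background: CappedIGW

For a threshold $\beta_t$, let $g_t(a)=(\hat f_t(x_t,a)-\beta_t)_+$. With exploration parameter $\gamma'$, CappedIGW plays the density

$$
\frac{\kappa_t\tau}{1+\gamma' g_t(a)}, \tag{1}
$$

where $\beta_t$ is chosen so that the normalizer $\kappa_t$ is at least one and at most a constant. It samples by proposing $a\sim\mu$ and accepting with probability $1/(1+\gamma'g_t(a))$.

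**The problem.** Convexity propagates mistakes. If the predictor overlooks a good region, it must also be somewhat wrong near the actions that it favors, where testing is cheap. The density (1) can spend nearly all of its exploration budget on typical draws from $\mu$ instead.

One way to see this is through the identity

$$
\frac1{1+\gamma' g}=\mathbb E\,e^{-\lambda g},\qquad \lambda\text{ exponential with mean }\gamma'.
$$

In effect, the sampler draws a fresh inverse temperature $\lambda$ for every proposal. Each $\lambda$ is therefore reweighted by its acceptance rate $z(\lambda)=\mathbb E_\mu e^{-\lambda g_t}$, which favors the least selective temperatures.

### 3.2 New Approach: TemperedIGW

We add a loop in which $\lambda$ is drawn only once, and we prefer acceptances that arrive late. For $z(\lambda)\ge1/\tau$, this reweights $\lambda$ by a small *negative* power of $z(\lambda)$.

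> **Algorithm 1: TemperedIGW**
>
> **Input:** $\gamma\ge1$ and $L\ge1$. Set $\alpha=1/(32L)$, $M=\lceil192\tau\rceil$ and $m=\lceil500\tau\ln(2T)\rceil$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and receive $\hat f_t$.
> 2. Draw $m$ actions from $\mu$. Choose $\beta_t$ so that the average of $1/(1+\tau\gamma g_t)$ over them is $1/(96\tau)$.
> 3. Toss a fair coin. On heads:
>    - Draw $\lambda$ from the exponential distribution with mean $\gamma$.
>    - Make up to $M$ fresh proposals $a\sim\mu$, accepting each with probability $e^{-\lambda g_t(a)}$. Stop at the first acceptance.
>    - If proposal number $N$ was accepted, make it $a_t$ with probability $(N/M)^\alpha$.
> 4. If $a_t$ is not yet set, draw it from (1) with $\gamma'=\tau\gamma$.
> 5. Play $a_t$ and update the regression oracle.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies

$$
\mathbf{Reg}_\tau(T)\le C\Big(\frac{LT}\gamma+\Gamma R\Big),
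$$

where one may take

- (a) $\Gamma=\gamma\tau$, with no further assumption;
- (b) $\Gamma=\gamma\sqrt\tau$, under Assumption 3;
- (c) $\Gamma=\gamma^2$, under Assumption 3, provided that $L\ge\ln(\sqrt\tau/\gamma)$.

In particular, under Assumption 3, a choice of $\gamma$ and $L$ depending only on $(T,R,\tau)$ gives $\mathbf{Reg}_\tau(T)\le C\,\mathsf{Rate}(T,R,\tau)$.

*Proof.* See Appendix B. ∎

With $L=1$, part (a) recovers the guarantee of CappedIGW up to constants, and part (b) holds for the same run whenever Assumption 3 does.

The exponents have a simple explanation. Suppose that the predictor overlooks a region of mass $1/\tau$ whose advantage is $r$, because it overestimates the loss there by $H$. Step 4 visits that region directly and collects squared error about $H/(\gamma\tau)$. Step 3 detects the errors that convexity forces near the favored actions, and collects about $r^2/(\gamma H)$. The worst case is $H=\min\{1,r\sqrt\tau\}$, which produces the two regimes.

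### 3.3 Efficient Implementation

Define $K_t$ by $1/K_t=\mathbb E_\mu[1/(1+\tau\gamma g_t)]$. Call round $t$ *calibrated* if $48\tau\le K_t\le192\tau$.

**Theorem 2.** Given the past, each round is calibrated with probability at least $1-1/T$ and uses $O(\tau\ln(2T))$ oracle calls in expectation. In a calibrated round, given $\beta_t$, the action has a $\mu$-density $p_t$ with

$$
\frac{K_t}{2(1+\tau\gamma g_t)}\le p_t\le 2M. \tag{2}
$$

*Proof.* See Appendix C. ∎

Importance weights are therefore well defined. If the coin is logged, the rounds on which it shows tails are ordinary CappedIGW exhaust with $\kappa_t=K_t/\tau$.

## 4 Lower Bounds

Both lower bounds use the exponential weights oracle and noiseless losses.

**Theorem 3.** Let $\tau\ge10^7$, let $1\le J\le T$ be an integer, and set $R=2J\ln2$. There is an instance satisfying Assumptions 1–3, with $|\mathcal F|=2^J$ and the exponential weights oracle, on which every blind learner has

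$$
\mathbf{Reg}_\tau(T)\ge c\,\mathsf{Rate}(T,R,\tau).
$$

This remains true if the learner can also request handles to minimizers of $\hat f_t(x_t,\cdot)$, with ties broken at random.

*Proof.* See Appendix D. ∎

The predictor in this instance is shaped like a basin with two walls. One wall is real. The other is spurious and hides better actions. A blind learner sees only heights, so most of its attempts to test the spurious wall land on the real side.

**Theorem 4.** For the same $\tau,J,T,R$, there is such an instance on which SmoothIGW and CappedIGW have regret at least $c\min\{T,\tau^{1/3}\sqrt{TR}\}$. This holds for all exploration parameters and all thresholds with $\kappa_t\ge1$, even if they are chosen adaptively.

*Proof.* See Appendix E. ∎

Thus CappedIGW can have linear regret until $T\asymp\tau^{2/3}R$. The average regret of TemperedIGW is small as soon as $T\gg R\ln^2\tau$.

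## 5 Additional Related Work

**Smooth regret.** Krishnamurthy et al. (2020) introduced smoothed benchmarks for contextual bandits. Zhu and Mineiro (2022) proposed the version used here and attained it through inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Qin and Zhang (2026) obtain the same rate from offline regression, and Yin, Qin and Zhang (2026) replace $T$ by the benchmark's cumulative loss. The leading terms of these smooth regret bounds all scale with $\sqrt\tau$.

**Convex bandits.** Bubeck and Eldan (2016) and Lattimore (2020) exploit the principle that two convex functions with different minimizers must disagree at intermediate points. Lattimore's exploratory distribution lives on level sets placed in a suitable affine position, and has information ratio $\widetilde O(d^4)$. It is the closest precedent for Lemma 2. Bakhtiari et al. (2026) reach $\widetilde O(d^{3/2}\sqrt T)$ regret for adversarial convex bandits. These results compete with the best single action, use coordinates, and depend polynomially on $d$.

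**Gibbs distributions.** Varying the temperature of a log-concave distribution is the basis of simulated annealing for convex optimization (Kalai and Vempala, 2006). We bound the cost of doing so with the thermodynamic integration identity (Gelman and Meng, 1998). Wang, Hong and Wang (2026) study Gibbs sampling for KL-regularized regret without convexity, using density-ratio bounds that are exponential in the inverse temperature.

## 6 Discussion

Convexity helps a learner that cannot see it, and Theorems 1 and 3 determine by how much. The gain is statistical: the number of candidates scored per round is still at least of order $\tau$.

Theorem 3 is a lower bound for blind reductions to a given regression oracle. It does not apply to learners that inspect coordinates or design their own predictors. We do not know whether such learners can achieve $\sqrt{TR}\,\mathrm{polylog}(\tau T)$ for all convex losses, uniformly in the dimension.

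## A Background: Consequences of Log-Concavity

We use one external fact from convex geometry. If $u(a,t)\ge0$ is jointly log-concave, then $t\mapsto\int u(a,t)\,da$ is log-concave (Prékopa, 1973). Throughout this appendix, $\mu$ has a log-concave density on a convex set $\mathcal A$.

The first lemma is a variant of the inequality of Grünbaum (1960).

**Lemma 1.** Let $f:\mathcal A\to[0,1]$ be convex, let $\Psi(t)=\mu(f\le t)$, and let $S=\inf_{Q\in\mathcal Q_\tau}\mathbb E_Qf$. Then $\Psi$ is log-concave and $\Psi(S)\ge1/(e\tau)$.

*Proof.* The first claim is Prékopa's theorem applied to the density of $\mu$ times the indicator of the epigraph of $f$.

Let $\Psi^{-1}(u)=\min\{t:\Psi(t)\ge u\}$. The function $v\mapsto\Psi^{-1}(e^v)$ is convex, since its epigraph is $\{(v,t):v\le\ln\Psi(t)\}$. The best smooth distribution occupies the lowest $1/\tau$ of the mass, so $S=\mathbb E\,\Psi^{-1}(U)$ with $U$ uniform on $(0,1/\tau)$. By Jensen's inequality, $S\ge\Psi^{-1}(e^{\mathbb E\ln U})=\Psi^{-1}(1/(e\tau))$. ∎

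Now define

$$
\phi(u)=e^{-u_+},\qquad \Phi(u)=\int_u^\infty\phi=e^{-u_+}+(-u)_+ .
$$

The function $\ln\Phi$ equals $\ln(1-u)$ for $u\le0$ and $-u$ for $u\ge0$. It is therefore concave and decreasing.

**Lemma 2 (Comparison).** Let $F,G$ be bounded convex functions with $G-F\le B$, where $B>0$. Let $P'$ have $\mu$-density proportional to $\phi(G)$, and let $\pi=P'(|G-F|>1)$. Then

$$
\mathbb E_\mu\Phi(F+1+15\pi B)\le\mathbb E_\mu\Phi(G).
$$

*Proof.* If $\pi>1/2$, the inequality holds pointwise. Otherwise, define

$$
W(t)=\mathbb E_\mu\Phi\big(\max\{F+1+15\pi t,\ G-t\}\big).
$$

The maximum is jointly convex in $(a,t)$, so $W$ is positive and log-concave. Since $\Phi$ is Lipschitz, we may take the right derivative under the integral:

$$
W'(0+)=-15\pi\,\mathbb E_\mu\big[\phi(F+1)\mathbf 1\{G-F\le1\}\big]+\mathbb E_\mu\big[\phi(G)\mathbf 1\{G-F>1\}\big].
$$

On $\{|G-F|\le1\}$ we have $\phi(F+1)\ge e^{-2}\phi(G)$. Hence

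$$
\frac{W'(0+)}{\mathbb E_\mu\phi(G)}\le-15\pi e^{-2}(1-\pi)+\pi\le0 .
$$

By log-concavity, $W(B)\le W(0)\le\mathbb E_\mu\Phi(G)$. At $t=B$ the first entry attains the maximum everywhere, so $W(B)$ is the left side of the claim. ∎

## B Proof of Theorem 1

Following Foster et al. (2021), we bound the regret of each round by its squared prediction error and then sum over rounds.

### B.1 The sampling distribution

Fix a calibrated round, condition on $\beta=\beta_t$, and suppress $t$ and $x_t$. Write $f=f^\star$, $h=\hat f-f$ and $S=\mathsf{Smooth}_\tau$. Let $P$ be the law of the action, with density $p$. Let $P_\lambda$ have density $p_\lambda=e^{-\lambda g}/z(\lambda)$. Put

$$
\sigma^2=\mathbb E_Ph^2,\qquad \sigma_\lambda^2=\mathbb E_{P_\lambda}h^2 .
$$

Calibration gives $K\le M\le5K$. The definition of $K$ gives $\mu(g=0)\le1/K$. It also gives $1/K\le\mu(g\le v)+1/(\tau\gamma v)$ for every $v>0$. Taking $v=384/\gamma$ shows that $\mu(g\le384/\gamma)\ge1/(2K)$, and so

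$$
Mz(\lambda)\ge\tfrac12e^{-384\lambda/\gamma}. \tag{3}
$$

Given $\lambda$, the first accepted proposal has law $P_\lambda$ and is independent of its index. Therefore

$$
P=\int_0^\infty\omega(\lambda)P_\lambda\,d\lambda+\Big(1-\int_0^\infty\omega\Big)P_{\rm cap},\qquad
\omega(\lambda)=\frac{e^{-\lambda/\gamma}}{2\gamma}\,k(z(\lambda)). \tag{4}
$$

Here $P_{\rm cap}$ has density $K/(1+\tau\gamma g)$, and $k(z)=\mathbb E[(N/M)^\alpha\mathbf 1\{N\le M\}]$ for $N$ geometric on $\{1,2,\dots\}$ with mean $1/z$. We claim that

$$
c\min\{Mz,(Mz)^{-\alpha}\}\le k(z)\le\min\{Mz,(Mz)^{-\alpha}\}. \tag{5}
$$

The upper bounds follow from the union bound and Jensen's inequality. For the lower bound, let $n_0=\min\{M,\lfloor1/z\rfloor\}$. Every $n\le n_0$ has $\Pr(N=n)\ge z/e$, and $\sum_{n\le n_0}n^\alpha\ge n_0^{1+\alpha}/2$. Thus $k(z)\ge\frac{zn_0}{2e}(n_0/M)^\alpha$. Since $n_0\ge\frac12\min\{M,1/z\}$, this proves (5).

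We have $\mathbb E_{P_\lambda}g=-z'(\lambda)/z(\lambda)$ and $\mathbb E_{P_{\rm cap}}g\le K/(\tau\gamma)$. Substituting $u=Mz(\lambda)$ in (4) gives

$$
\mathbb E_Pg\le\frac1{2\gamma}\int_0^\infty\min\{u,u^{-\alpha}\}\frac{du}u+\frac{192}\gamma\le\frac{CL}\gamma . \tag{6}
$$

### B.2 Bounding the Decision-Estimation Coefficient

We show that in each of the three cases,

$$
\mathbb E_P\hat f-S\le C\big(L/\gamma+\Gamma\sigma^2\big). \tag{7}
$$

**Case (a).** This is the usual inverse gap weighting calculation. Let $Q\in\mathcal Q_\tau$ have density $q$. By (2), $q/p\le1+\tau\gamma g$. The AM–GM inequality gives

$$
\mathbb E_Qh\le\frac{\mathbb E_Q[q/p]}{\tau\gamma}+\frac{\tau\gamma}4\sigma^2\le\frac1{\tau\gamma}+\mathbb E_Qg+\frac{\tau\gamma}4\sigma^2 .
$$

Also $p\ge q$ wherever $\hat f\le\beta$, so $\mathbb E_P\hat f-\mathbb E_Q\hat f\le\mathbb E_Pg-\mathbb E_Qg$. Adding the two inequalities and using (6) proves (7).

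**Cases (b) and (c).** Put $r=\beta-S$. By (6), $\mathbb E_P\hat f-S\le r+CL/\gamma$. We may therefore assume that

$$
r\ge\frac{32\cdot385}{\alpha\gamma}, \tag{8}
$$

and it remains to prove $r\le C\Gamma\sigma^2$. Let $A=\{f\le\beta-r/2\}$. By Lemma 1, $\mu(A)\ge1/(e\tau)$.

*Step 1: choosing the temperature.* By continuity, there is $\lambda_0>0$ such that

$$
\lambda_0r=16\Lambda,\qquad\text{where }\ \Lambda:=1+\big(\ln(Kz(\lambda_0))\big)_+\in[1,\,1+\ln K].
$$

For $\lambda\in[\lambda_0,2\lambda_0]$, (8) gives $385\lambda/\gamma\le\alpha\Lambda$, and monotonicity of $z$ gives $Mz(\lambda)\le5e^\Lambda$. By (3) and (5), $\omega(\lambda)\ge ce^{-2\alpha\Lambda}/\gamma$ on this interval.

Define $V=\Lambda e^{2\alpha\Lambda}\gamma\sigma^2$. By (4), $\int\omega(\lambda)\sigma_\lambda^2\,d\lambda\le\sigma^2$. Averaging shows that for each $\eta\in(0,1]$, some $\lambda\in[\lambda_0,(1+\eta)\lambda_0]$ satisfies

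$$
\lambda^2(\sigma_\lambda^2+\sigma^2)\le\frac{CV}{\eta r}. \tag{9}
$$

To include the term $\lambda^2\sigma^2$, we used $\lambda_0/\gamma\le\alpha\Lambda\le e^{2\alpha\Lambda}$.

*Step 2: errors near the favored actions.* We show that for every $H>0$,

$$
\mu(A\cap\{h\le H\})\ge\frac1{6\tau}\quad\Longrightarrow\quad r^2\le CHV. \tag{10}
$$

Take $\lambda$ from (9) with $\eta=1$. Define the convex functions

$$
\hat f_1=\max\{\hat f,S\},\qquad f_1=\max\{f,\hat f-H,S\}.
$$

They satisfy $\hat f_1-f_1\le H$ and $|\hat f_1-f_1|\le|h|$. Moreover, $f_1\le\beta-r/2$ on $A\cap\{h\le H\}$.

Let $y(b)=\mathbb E_\mu e^{-\lambda(\hat f_1-b)_+}$. This function is continuous and nondecreasing, with $y(\beta)=z(\lambda)$ and

$$
y(\beta-\Lambda/\lambda)\le\mu(g=0)+e^{-\Lambda}z(\lambda)\le2/K .
$$

Let $b$ be the largest number in $(-\infty,\beta]$ with $y(b)\le2/K$. Then $b\ge\beta-\Lambda/\lambda\ge\beta-r/16$.

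Let $P'$ have density $p'=e^{-\lambda(\hat f_1-b)_+}/y(b)$. We claim that $p'\le2p_\lambda+p$. If $b=\beta$, then $p'=p_\lambda$. Otherwise $y(b)=2/K<z(\lambda)$, and there are two regions to check.

- On $\{g=0\}$, we have $p'\le K/2\le p$ by (2).
- On $\{g>0\}$, $p'$ is a constant multiple of $p_\lambda$. The constant is at most 2, because $P_\lambda(g=0)\le1/(Kz(\lambda))\le1/2$.

By Chebyshev's inequality and (9),

$$
\pi:=P'\big(|\hat f_1-f_1|>1/\lambda\big)\le\lambda^2(2\sigma_\lambda^2+\sigma^2)\le CV/r .
$$

Apply Lemma 2 with $F=\lambda(f_1-b)$, $G=\lambda(\hat f_1-b)$ and $B=\lambda H$. On the left, use $\Phi(u)\ge(-u)_+$ and restrict to $A\cap\{h\le H\}$. On the right, use $(b-\hat f_1)_+\le r\mathbf 1\{g=0\}$. This gives

$$
\frac1{6\tau}\Big(\frac{7\lambda r}{16}-1-15\pi\lambda H\Big)\le y(b)+\frac{\lambda r}K\le\frac{2+\lambda r}{48\tau}.
$$

Since $\lambda r\ge16$, we obtain $15\pi\lambda H\ge\frac5{16}\lambda r-\frac54\ge\frac{15}{64}\lambda r$. Thus $r\le64H\pi\le CHV/r$, which proves (10).

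*Step 3: errors in the overlooked region.* Take $H=\max\{r,\gamma\sigma^2/\mu(A)\}$. Suppose that the premise of (10) fails. Then $A\cap\{h>H\}$ has mass at least $\mu(A)/2$. On this set $g\le h$ and $\tau\gamma h\ge1$, so (2) gives $p\ge12/(\gamma h)$. Hence $\sigma^2\ge6H\mu(A)/\gamma$, which contradicts the choice of $H$.

So (10) applies with this $H$. Using $\gamma\sigma^2\le V$ and $\mu(A)\le1$, we conclude that

$$
r\le\frac{CV}{\sqrt{\mu(A)}}. \tag{11}
$$

*Step 4: the overlooked region grows with $\Lambda$.* We show that

$$
r\le CV\ln K\qquad\text{or}\qquad\mu(A)\ge ce^{\Lambda/2}/\tau. \tag{12}
$$

Put $u=\ln(e\tau\mu(A))\ge0$. The second alternative holds if $\Lambda=1$ or $u\ge\Lambda$, so assume neither. Then $z(\lambda_0)=e^{\Lambda-1}/K\ge1/K$.

Take $\lambda$ from (9) with $\eta=1/\ln K$. If $\lambda^2\sigma_\lambda^2>1/2$, the first alternative holds. Otherwise $P_\lambda(|h|\le1/\lambda)\ge1/2$. Jensen's inequality gives $z(\lambda)\ge z(\lambda_0)^{\lambda/\lambda_0}\ge z(\lambda_0)/e$. Therefore

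$$
\mathbb E_\mu e^{-\lambda(f-\beta)_+}\ge\frac{z(\lambda)}{2e}\ge\frac{ce^\Lambda}\tau .
$$

On the other hand, by Lemma 1 the function $\ln(e\tau\Psi)$ is concave, is nonnegative at $S$, and equals $u$ at $S+r/2$. For $v\ge0$, it follows that

$$
\ln\big(e\tau\Psi(\beta+v)\big)\le2u(1+v/r)\le2u+\lambda v/8 .
$$

Consequently,

$$
\mathbb E_\mu e^{-\lambda(f-\beta)_+}=\int_0^\infty\lambda e^{-\lambda v}\Psi(\beta+v)\,dv\le\frac{Ce^{2u}}\tau .
$$

Comparing the two bounds gives $e^u\ge ce^{\Lambda/2}$, which proves (12).

*Step 5: combining the bounds.* Since $e^\Lambda\le C\tau$, we have $\ln K\le C\tau^{1/4}\le C\sqrt\tau e^{-\Lambda/4}$. Together with (11), either alternative of (12) yields $r\le CV\sqrt\tau e^{-\Lambda/4}$. Since $\alpha\le1/32$, we have $V\le Ce^{\Lambda/8}\gamma\sigma^2$. Hence

$$
r\le C\gamma\sqrt\tau\,e^{-\Lambda/8}\sigma^2 . \tag{13}
$$

This proves case (b).

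For case (c), suppose first that $\Lambda\ge1/\alpha$. Then $e^{-\Lambda/8}\le e^{-L}\le\gamma/\sqrt\tau$, and (13) suffices. If instead $\Lambda<1/\alpha$, apply (10) with $H=1$, for which the premise always holds. With (8), this gives

$$
r\le\frac{CV}r\le\frac{C\gamma\sigma^2}{\alpha r}\le C\gamma^2\sigma^2 .
$$

### B.3 Finishing the proof

We have $\mathbb E_P(f-\hat f)\le\sigma\le1/\gamma+\gamma\sigma^2$, and $\gamma\le\Gamma$ in all three cases. So (7) also bounds $\mathbb E_Pf-S$. By Theorem 2, uncalibrated rounds contribute at most 1 to the total expected regret. Summing over rounds and applying Assumption 2 proves the first claim.

For the tuning, set $L=\ln(e+\sqrt\tau/\gamma)$. Parts (b) and (c) bound the regret by a constant times the sum of

$$
\frac T\gamma\ln\Big(e+\frac{\sqrt\tau}\gamma\Big)\qquad\text{and}\qquad R\gamma\min\{\gamma,\sqrt\tau\}. \tag{14}
$$

Let $\xi=\tau^{3/2}R/T$, and define $\gamma_\star$ as follows.

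- If $\xi<1$, let $\gamma_\star=\tau^{-1/4}\sqrt{T/R}\ge\sqrt\tau$. Both terms of (14) are then of order $\tau^{1/4}\sqrt{TR}$.
- If $\xi\ge1$, let $\gamma_\star=(T\ln(e+\xi)/R)^{1/3}$. Then $\sqrt\tau/\gamma_\star=(\xi/\ln(e+\xi))^{1/3}\ge c$ and $L\asymp\ln(e+\xi)$. Both terms are of order $(T^2R\ln^2(e+\xi))^{1/3}$.

Run the algorithm with $\gamma=\max\{1,\gamma_\star\}$. Regret never exceeds $T$, and $\gamma_\star<1$ implies $\mathsf{Rate}=T$. The bound $C\,\mathsf{Rate}$ therefore holds in all cases. ∎

## C Proof of Theorem 2

The population and empirical means of $1/(1+\tau\gamma(\hat f-\beta)_+)$ are continuous in $\beta$. Each increases strictly from 0 until it reaches 1. So step 2 has a unique solution, which is determined by the stored scores. Let $\beta^{(j)}$ be the threshold at which the population mean equals $1/(96j\tau)$.

If $K<48\tau$, the empirical mean at $\beta^{(1/2)}$ is at most half its expectation. If $K>96j\tau$ with $j\ge2$, the empirical mean at $\beta^{(j)}$ is at least $j$ times its expectation. The multiplicative Chernoff bounds for $[0,1]$-valued variables give

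$$
\Pr(K<48\tau)\le e^{-m/(384\tau)},\qquad \Pr(K>96j\tau)\le\big(e^{1-1/j}/j\big)^{m/(96\tau)} .
$$

With $j=2$, each bound is at most $1/(2T)$. Since $m/(96\tau)\ge3$, the second bound also gives $\mathbb EK=O(\tau)$. The expected number of proposals is at most $m+M+\mathbb EK=O(\tau\ln(2T))$.

In (4), the weight of $P_{\rm cap}$ is at least $1/2$, which gives the lower bound in (2). The inequality $k(z)\le Mz$ gives $p\le M/2+K\le2M$. ∎

## D Proof of Theorem 3

### D.1 The instance

Let $\delta,D,H>0$ and $B=\ln\tau-2D$ satisfy

$$
D\ge2,\qquad B\ge0,\qquad \delta\ln\tau\le\tfrac12,\qquad 8\delta D\le H\le\tfrac12 . \tag{15}
$$

Put $s=H/D\ge8\delta$ and $\Delta=\delta D/2$. On $I=[-B-D,D]$, let $\mu_0$ have density proportional to $e^{-a}$. In this appendix and the next, define

$$
f(a)=\delta(D/2-a)_++s(-B-a)_+,\qquad h(a)=s\,a_+ .
$$

Both $f$ and $f+h$ are convex with values in $[0,1]$. The function $f$ vanishes on $[D/2,D]$, which has mass at least $e^{-B-2D}(e^{D/2}-1)\ge1/\tau$. So the benchmark is zero, and every round has nonnegative regret. Also, pointwise,

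$$
f\ge\Delta\Big(1-\frac{2h}H\Big)\ge\frac\Delta2-\frac{2\Delta}{H^2}h^2 . \tag{16}
$$

Take $\mathcal A=I^T$ and $\mu=\mu_0^{\otimes T}$. Divide the rounds into $J$ blocks, each of length at least $n=\lfloor T/J\rfloor$. The context of round $t$ in block $j$ is $(j,t)$. For $\theta\in\{0,1\}^J$, let

$$
f_\theta\big((j,t),a\big)=f(a^{(t)})+\theta_jh(a^{(t)}),
$$

where $a^{(t)}$ is coordinate $t$ of $a$. The losses are given exactly by $f^\star=f_{\mathbf 0}$.

The exponential weights factor over blocks. As a function of the current coordinate, the oracle predicts

$$
\hat f=f+wh,\qquad w=\frac1{1+e^{Z/2}},
$$

where $Z$ is the sum of $h^2$ over the earlier plays of the block. Call a round *early* if it begins with $Z\le2$. In an early round, $w\in[1/4,1/2]$. The prediction then decreases strictly on $[-B-D,0]$ and increases on $[0,D]$ with slope in $[s/8,s/2]$. For $a>0$, its height $v=\hat f(a)-\hat f(0)$ therefore satisfies

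$$
h(a)/8\le v\le H/2 . \tag{17}
$$

**Lemma 3.** Suppose that in every early round, conditionally on the past, the played coordinate satisfies $\mathbb Eh^2\le\varepsilon\,\mathbb Ef$ and $\mathbb Ef\ge\Delta/4$. Then $\mathbf{Reg}_\tau(T)\ge J\min\{n\Delta/8,\,1/\varepsilon\}$.

*Proof.* Fix a block. If its first $n$ rounds are all early with probability at least $1/2$, its regret is at least $n\Delta/8$. Otherwise, the sum of $h^2$ over its early rounds exceeds 2 with probability at least $1/2$. That sum then has expectation at least 1, so the block's regret is at least $1/\varepsilon$. ∎

### D.2 What a blind learner can test

Suppose additionally that $e^{-B}=\delta^2/H^2$, and fix an early round $t$. Coordinate $t$ of every handle is independent of all previous observations and oracle updates. Given the current scores, that coordinate therefore has law $\mu_0$ conditioned on its own score. The same holds for the handle that the learner selects. The only exception is a minimizer requested in round $t$, whose current coordinate is 0, where $h=0$. The other coordinates of any minimizer are drawn independently from $\mu_0$.

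Every $a>0$ has exactly one twin $a'<0$ with the same score, and $f(a')=\Delta+v$. For almost every such score, the conditional odds of $a$ against $a'$ are

$$
o=e^{-(a-a')}\,\frac{|\hat f'(a')|}{\hat f'(a)} .
$$

If $a'>-B$, then $a'=-v/\delta$ and $o\le(8\delta/s)e^{-v/\delta}$. By (17) and the inequality $u^2e^{-u}\le1$ for $u\ge0$,

$$
o\,h(a)^2\le\frac{512\,\delta^3}s=\frac{1024\,\delta^2}H\Delta .
$$

If $a'<-B$, then $o\le9e^{-B}$ and $h(a)^2\le8vH$, so

$$
o\,h(a)^2\le\frac{72\,\delta^2}H\,v .
$$

In both cases $o\,h(a)^2\le\varepsilon f(a')$, where $\varepsilon=1024\delta^2/H$. Scores attained by no positive $a$ contribute nothing to $\mathbb Eh^2$. Averaging over the selected score gives $\mathbb Eh^2\le\varepsilon\,\mathbb Ef$.

By (15), $2\Delta\varepsilon/H^2=1024\delta^3D/H^3\le2/D^2\le1$. Then (16) gives $\mathbb Ef\ge\Delta/4$, and Lemma 3 applies.

### D.3 Choosing the parameters

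For $\gamma\ge88\ln\tau$, take

$$
\delta=1/\gamma,\qquad D=1+\ln(e+\sqrt\tau/\gamma),\qquad H=\delta\sqrt\tau e^{-D}.
$$

Then $e^{-B}=\delta^2/H^2$, $2\le D\le\ln\tau$ and $H\le1/e$. Since $\tau\ge10^7$ implies $\sqrt\tau\ge88\ln\tau$, we also have

$$
\frac H\delta=\frac1{e^2/\sqrt\tau+e/\gamma}\ge\frac{\min\{\gamma,\sqrt\tau\}}{11}\ge8\ln\tau\ge8D .
$$

Hence (15) holds. By Lemma 3, the regret is at least $c$ times the smaller of the two terms in (14).

Choose $\gamma=\max\{\gamma_\star,88\ln\tau\}$. At $\gamma_\star$, both terms are at least $c\,\mathsf{Rate}$. If $\gamma=88\ln\tau>\gamma_\star$, the second term has only increased, and the first is at least $cT$. This proves the theorem. ∎

## E Proof of Theorem 4

Use the instance of Appendix D.1 with

$$
D=B=\tfrac13\ln\tau,\qquad \Delta=\tfrac1{32}\min\{1,\tau^{1/3}/\sqrt n\},\qquad \delta=2\Delta/D,\qquad H=16\Delta .
$$

These values satisfy (15).

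Fix an early round and condition on the algorithm's parameters. For CappedIGW, put $\beta'=\max\{\beta_t,\hat f(0)\}$. SmoothIGW plays a density of the form $1/(1+\gamma'(\hat f-\hat f(0)))$ plus an atom at the minimizer, and for it we put $\beta'=\hat f(0)$. In either case, let $p$ be the density of the non-atomic part. Then $p\cdot(\hat f-\beta')$ is a nondecreasing function of the score on $\{\hat f\ge\beta'\}$.

Let $v_0=\beta'-\hat f(0)$. If $v_0>0$, then $\kappa_t\ge1$ implies $\mu_0(\hat f\le\beta')\le1/\tau$. This sublevel set contains $[-\min\{v_0/\delta,B\},0]$, where $\mu_0$ has density at least $e^D/\tau$. Hence

$$
v_0\le\delta e^{-D}\le\Delta\tau^{-1/3}.
$$

The interval $[-B-D,-B-D/2]$ has mass at least $1/2$. On it $\hat f=f$, and every score is at least as large as any score on $(0,D]$. Averaging the monotonicity property over this interval gives

$$
p(a)\big(\hat f(a)-\beta'\big)\le2\,\mathbb Ef\qquad\text{for all }a>0 .
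$$

We now split $(0,D]$ by height and use (17).

- If $v<2v_0$, then $h(a)^2\le256v_0^2$.
- If $v\ge2v_0$, then $p(a)v\le4\,\mathbb Ef$, so $p(a)h(a)^2\le128H\,\mathbb Ef$.

Since $\mu_0((0,D])\le2\tau^{-2/3}$, it follows that

$$
\mathbb Eh^2\le256\,\tau^{-2/3}\big(\Delta^2+16\Delta\,\mathbb Ef\big).
$$

Substituting into (16) gives $\mathbb Ef\ge\Delta/2-2\tau^{-2/3}(\Delta+16\,\mathbb Ef)$, and hence $\mathbb Ef\ge\Delta/4$. In turn, $\mathbb Eh^2\le C\Delta\tau^{-2/3}\,\mathbb Ef$. Lemma 3 now yields

$$
\mathbf{Reg}_\tau(T)\ge cJ\min\{n\Delta,\ \tau^{2/3}/\Delta\}\ge c\min\{T,\ \tau^{1/3}\sqrt{TR}\}. \qquad ∎
$$
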